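# How many convex regularizers does low-dimensional recovery need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell^1$-norm and the nuclear norm recover sparse vectors and low-rank matrices when the restricted isometry constant $\delta$ is below $1/\sqrt2$, while the ideal non-convex decoder only needs $\delta<1$. For $\delta$ in between, we ask how many convex regularizers, fixed in advance, must be tried so that one of them always succeeds. For $n\times n$ matrices of large rank $k\ll n$, this number jumps from $1$ to $e^{\Theta(kn)}$ at $1/\sqrt2$. For $k$-sparse vectors it jumps twice. Just above $1/\sqrt2$ it lies between $e^{ck}$ and $e^{Ck}\log n$, and above $(7+4\sqrt2)/17$ it is $e^{\Theta(k\log(n/k))}$. In this last range, for fixed $k$ and all but finitely many $\delta$, it equals $n^{\lceil k\theta\rceil}$ up to logarithmic factors, where $\theta=1-16\delta(1-\delta)/(1+\delta)^2$. The lower bounds are unconditional and hold for arbitrary convex functions. For sparsity in levels, a list whose length does not depend on the dimensions reaches every $\delta<1/\sqrt2$.

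*Keywords:* inverse problems, convex regularization, restricted isometry property, sparse recovery, low-rank recovery.

## 1. Introduction

Let $\Sigma$ be a low-dimensional cone in a Euclidean space $\mathcal H$. An unknown $x_0\in\Sigma$ is observed through $y=Mx_0$, with $M:\mathcal H\to\mathbb R^m$ linear. We say that a regularizer $R$ *recovers* $x_0$ if $x_0$ is the only solution of

$$\min_{Mx=y}R(x).\tag{1.1}$$

The quality of $M$ is measured by its constant $\delta_\Sigma(M)$ for the restricted isometry property (RIP). This is the least $\delta$ such that $|\|Mv\|^2-\|v\|^2|\le\delta\|v\|^2$ on $\Sigma-\Sigma$.

Traonmilin, Gribonval and Vaiter [1] rank regularizers by the RIP constant that they tolerate. Their theory has two endpoints. Without any constraint, the best regularizer is the characteristic function $\iota_\Sigma$, which tolerates every $\delta<1$. Among coercive convex functions, the $\ell^1$-norm and the nuclear norm optimize the necessary and the sufficient RIP constants of their models, and the optimal values tend to $1/\sqrt2$.

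For sparse vectors, minimizing $\iota_\Sigma$ amounts to solving $\binom nk$ convex problems, one per support. The two endpoints are therefore the shortest and the longest of a range of *lists* of convex regularizers. This suggests the question of this paper: **how many convex regularizers must be tried to tolerate a given RIP constant?**

### 1.1 Related works

**One convex regularizer.** Cai and Zhang [2] proved that $\delta<1/\sqrt2$ suffices for the $\ell^1$-norm and the nuclear norm. This matches the counterexamples of Davies and Gribonval [3], which [1] extends to all coercive convex functions. These counterexamples are built for one regularizer, so they do not prevent a second one from succeeding. Barriers for a single convex penalty under Gaussian designs are proved in [4].

**Several regularizers.** Oymak *et al.* [5] and Kliesch *et al.* [6] study combinations of given norms with weights tuned to the signal, under Gaussian measurements. Randomly weighted $\ell^1$-norms appear in stability selection [7], and partially known supports in [8]. We know of no earlier lower bound for lists of arbitrary convex regularizers under the RIP.

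**Tools.** Our constructions use Maurey's empirical method [9], in the spirit of the convex decompositions of [2], together with random separation [10]. Our lower bounds use the operators of [3], concentration of measure, and the sunflower argument of Erdős and Rado [11]. The use of a Gaussian matrix to absorb small errors is related to the quotient property [12].

### 1.2 Contributions

- In **Section 2**, we define the length $N_\Sigma(\delta)$ of the shortest list that tolerates $\delta$. We give a method to build one operator that defeats exponentially many regularizers at once.
- In **Section 3**, we estimate $N_\Sigma(\delta)$ for sparse and low-rank models on the whole range $0<\delta<1$, critical values excepted.
- In **Section 4**, we show that a short list removes the loss from $1/\sqrt2$ to $1/\sqrt3$ found in [1] for sparsity in two levels.

Table 1 summarizes the results, with

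$$\delta^\star:=\frac{7+4\sqrt2}{17}\approx0.7445,\qquad \theta(\delta):=1-\frac{16\delta(1-\delta)}{(1+\delta)^2}.$$

| Model | Range of $\delta$ | $N_\Sigma(\delta)$ | Result |
|---|---|---|---|
| Sparse or low-rank | $(0,1/\sqrt2)$ | $1$ | [1, 2] |
| Sparse | $(1/\sqrt2,\delta^\star)$ | between $e^{ck}$ and $e^{Ck}\log n$ | Th. 3.1 |
| Sparse | $(\delta^\star,1)$ | $e^{\Theta(k\log(n/k))}$ | Th. 3.1 |
| Low-rank | $(1/\sqrt2,1)$ | $e^{\Theta(kn)}$ | Th. 3.2 |
| Sparse, $k$ fixed | $(\delta^\star,1)$ | $n^{\lceil k\theta(\delta)\rceil}$ up to logarithms | Th. 3.3 |
| Sparse in $L$ levels | $(0,1/\sqrt2)$ | at most $(CL^2)^L$ | Th. 4.1 |

*Table 1. Length of the shortest list. See the theorems for the hypotheses.*

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Pi_z$ for the orthogonal projection onto $\mathrm{span}(z)$. The Gaussian width of a set is $w(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$, with $g$ standard Gaussian.

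We always set $\gamma=(1+\delta)/(1-\delta)$, and we define

$$\mathcal M(\gamma):=\{M:\ \|v\|^2\le\|Mv\|^2\le\gamma\|v\|^2\ \text{ for all }v\in\Sigma-\Sigma\}.$$

Up to scaling, these are the operators with $\delta_\Sigma(M)\le\delta$. The values $1/\sqrt2$ and $\delta^\star$ correspond to $\gamma=3+2\sqrt2$ and $\gamma=4+2\sqrt2$.

We treat two cases together.

- *Sparse case.* $\Sigma_k$ is the set of $k$-sparse vectors of $\mathbb R^n$, and $\mathcal P_p$ is the set of indicators $1_T$ with $|T|=p$. We set $D(p)=p\log(n/p)$ and $D_0(p)=p$.
- *Low-rank case.* $\Sigma_k$ is the set of real symmetric $n\times n$ matrices of rank at most $k$, and $\mathcal P_p$ is the set of orthogonal projectors of rank $p$. We set $D(p)=D_0(p)=pn$.

We assume $n\ge4k$ and abbreviate $D=D(k)$, $D_0=D_0(k)$. Thus $D\ge D_0\ge k$. A *random symmetry* is a uniform permutation of the coordinates, or the conjugation by a uniform rotation. We denote by $\mu$ the invariant probability on $\mathcal P_p$.

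## 2. Lists of regularizers for a low-dimensional model

### 2.1 Complete lists

**Definition 2.1 (Complete list.)** A finite list of convex functions $R_j:\mathcal H\to\mathbb R$ is **$\delta$-complete** if, for every $M$ with $\delta_\Sigma(M)\le\delta$ and every $x_0\in\Sigma$, some $R_j$ recovers $x_0$. The least length of such a list is $N_\Sigma(\delta)$.

The successful index may depend on $M$ and $x_0$, but no oracle is needed to find it. For $\delta<1$, the operator $M$ is injective on $\Sigma$. It suffices to solve (1.1) for each $R_j$ and to keep a solution that lies in $\Sigma$.

**Remark 2.1.** If the non-convex function $\min_jR_j$ recovers $x_0$, so does every $R_j$ that attains the minimum at $x_0$. Hence $N_\Sigma(\delta)$ is also a lower bound on the number of convex pieces in such a regularizer.

### 2.2 Defeating many regularizers at once

Here $\Sigma=\Sigma_k$. We first find a signal that no member of a list favours.

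**Lemma 2.1 (Dominant signals.)** *Let $R_1,\dots,R_J$ be convex. There are closed sets $A_j\subset\mathcal P_k$ with $\mu(A_j)\ge1/(4J)$ such that, with probability at least $3/4$, a random $x\sim\mu$ satisfies*

$$R_j(v)\le R_j(x)\quad\text{for all } j\text{ and all }v\in\mathrm{conv}(A_j).$$

We call such an $x$ *dominant*.

*Proof.* Let $a_j$ be the least $a$ with $\mu(R_j\le a)\ge1/(4J)$, and let $A_j=\{v\in\mathcal P_k:R_j(v)\le a_j\}$. Since $\mu(R_j<a_j)\le1/(4J)$, a union bound and convexity give the result. ∎

The next two lemmas are proved in Appendix A.2. The first finds a set of small radius and large width in each $\mathrm{conv}(A_j)$. The second uses such sets to turn approximate failures into exact ones.

**Lemma 2.2 (Large sets have wide convex hulls.)** *There is an absolute constant $c_0>0$ with the following property. For each $\rho>0$ there are $c_\rho\in(0,1]$ and $C_\rho$ such that, if $n\ge C_\rho k$ and $A\subset\mathcal P_k$ is closed with $\mu(A)\ge e^{-c_\rho D}$, then $\mathrm{conv}(A)$ contains a compact convex set $F$ with*

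$$\max_{v\in F}\|v\|\le\rho\sqrt k,\qquad w(F)\ge c_0\sqrt{kD}.$$

**Lemma 2.3 (Simultaneous failure.)** *For $1\le\gamma_0<\gamma$ there is $K=K(\gamma_0,\gamma)$ with the following property. Let $M_0\in\mathcal M(\gamma_0)$, $x\in\Sigma_k$ and $J\le e^D$. Suppose that compact convex sets $G_1,\dots,G_J$ and numbers $\rho_j>0$ satisfy*

$$\max_{v\in G_j}\|M_0(v-x)\|\le\rho_j,\qquad w(M_0G_j)\ge K\sqrt D\,\rho_j .$$

*Then some $M\in\mathcal M(\gamma)$ with at most $K^2D$ rows satisfies $Mx\in MG_j$ for every $j$.*

If moreover $x\notin G_j$ and $R_j\le R_j(x)$ on $G_j$, then no $R_j$ recovers $x$ from $Mx$.

## 3. Shortest lists for sparse and low-rank recovery

### 3.1 Main results

**Theorem 3.1 (Two transitions for sparse vectors.)** *Let $\Sigma$ be the $k$-sparse model. For each $\delta$ in the ranges below, there are $c,C>0$ depending only on $\delta$ such that, for $k\ge C$ and $n\ge Ck$:*

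1. *if $1/\sqrt2<\delta<\delta^\star$, then $e^{ck}\le N_\Sigma(\delta)\le e^{Ck}\log n$;*
2. *if $\delta^\star<\delta<1$, then $(n/k)^{ck}\le N_\Sigma(\delta)\le\binom nk$.*

**Theorem 3.2 (One transition for low-rank matrices.)** *Let $\Sigma$ be the rank-$k$ model and $1/\sqrt2<\delta<1$. There are $c,C,k_0>0$ depending only on $\delta$ such that, for $k\ge k_0$ and $n\ge Ck$,*

$$e^{ckn}\le N_\Sigma(\delta)\le(1280\gamma)^{kn}.$$

*If $\delta>5/7$, one can take $k_0=1$.*

**Theorem 3.3 (Exact exponent for fixed sparsity.)** *Fix $k\ge1$ and $\delta\in(\delta^\star,1)$ such that $k\theta(\delta)$ is not an integer, and let $s=\lceil k\theta(\delta)\rceil$. There are $c,C>0$ depending only on $k$ and $\delta$ such that, for the $k$-sparse model and $n\ge C$,*

$$c\,(n/\log n)^s\le N_\Sigma(\delta)\le C\,n^s\log n .$$

All the lower bounds are witnessed by operators with $O(D)$ rows, the usual number of measurements in compressed sensing.

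The upper bounds of Theorems 3.1 and 3.2 are attained by norms, so these theorems also hold in the coercive class of [1]. The lists of Theorem 3.3 contain linear terms. Adding $\max(0,\|v\|-1)^2$ makes them coercive, and they still recover $x_0$ once the data are rescaled so that $\|x_0\|\le1$.

### 3.2 Construction of complete lists

For $t\ge2$, define

$$\Gamma(t):=2t+2\sqrt{t(t-1)}.$$

This function is increasing, with $\Gamma(2)=4+2\sqrt2$ and inverse $t=\gamma^2/(4(\gamma-1))$. For this value of $t$ we have $\theta(\delta)=1-2/t$. Hence, for $\delta>\delta^\star$ and $0\le s<k$,

$$\gamma-\Gamma\Big(\frac{2k}{k-s}\Big)\ \text{ and }\ k\theta(\delta)-s\ \text{ have the same sign.}\tag{3.1}$$

**Lemma 3.1 (A null space inequality.)** *In the sparse case, let $M\in\mathcal M(\gamma)$, $1\le r\le k$, $t=2k/r$ and $|U|=r$. Every $z\in\ker M$ satisfies*

$$(\Gamma(t)-1)\|z_U\|^2\le\frac{\gamma-1}{r}\|z_{U^c}\|_1^2+\gamma t\|z_{U^c}\|^2 .$$

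For $\gamma<\Gamma(t)$, this would give the null space property if the last term were absent. That term only spoils $O(k)$ entries of a dual certificate. Random weights penalize these entries, and spare the support, with probability $e^{-O(k)}$.

**Proposition 3.1 (Lists for sparse vectors.)** *If $\delta<\delta^\star$, there is a $\delta$-complete list of at most $e^{C(\delta)k}\log n$ weighted $\ell^1$-norms. If $1\le s<k$ and $\gamma<\Gamma(2k/(k-s))$, then $N_\Sigma(\delta)\le C(k,\delta)\,n^s\log n$. For every $\delta<1$, there is a $\delta$-complete list of $\binom nk$ weighted $\ell^1$-norms.*

**Proposition 3.2 (Lists for low-rank matrices.)** *For every $\delta<1$, there is a $\delta$-complete list of at most $(1280\gamma)^{kn}$ norms of the form $X\mapsto\|WXW\|_*$.*

The proofs are in Appendix A.3. With (3.1), they give all the upper bounds of Section 3.1.

### 3.3 Lower bounds

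The following operators show that $\Gamma(t)$ is the right constant. They are analysed in Appendix A.3.

**Lemma 3.2 (Extremal operators.)** *In the sparse case, let $1\le r\le k$, $t=2k/r$ and $q=1+\sqrt{1-1/t}$. Let $|T|=k$, and give each $i\notin T$ a label $U_i\subset T$ with $|U_i|\ge r$. Then*

$$M_0v:=\sqrt q\,\Big(v_T+\sum_{i\notin T}v_i\frac{1_{U_i}}{|U_i|}\Big)+\sqrt{tq}\;v_{T^c}$$

*defines an element of $\mathcal M(\Gamma(t))$.*

The next two proofs share a setting. Given $\gamma_0<\gamma$, take $K$ from Lemma 2.3 and set $\rho=\min(1/2,\,c_0/2,\,c_0/(4K))$. Suppose that $n\ge C_\rho k$, and consider a list of length $J$ with $4J\le e^{c_\rho D}$. Lemmas 2.1 and 2.2 provide sets $F_j\subset\mathrm{conv}(A_j)$. For every $z\ne0$,

$$w((I-\Pi_z)F_j)\ge w(F_j)-\rho\sqrt k\ge\tfrac12c_0\sqrt{kD}\ge K\sqrt D\cdot2\rho\sqrt k.\tag{3.2}$$

*Proof of the lower bound in Theorem 3.1(2).* Take $\gamma_0=\Gamma(2)$ and a dominant $x=1_T$. Let $M_0$ be given by Lemma 3.2, with $r=k$ and all labels equal to $T$. The entries of any $v\in\mathrm{conv}(\mathcal P_k)$ sum to $k$, and therefore

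$$M_0(v-x)=\Lambda(I-\Pi_x)v,$$

where $\Lambda$ is diagonal with entries $\sqrt q$ and $\sqrt{2q}$, both in $[1,2]$.

Thus $\|M_0(v-x)\|\le2\rho\sqrt k$ on $F_j$, and $\Lambda$ does not decrease widths (Fact A.1). By (3.2), Lemma 2.3 applies with $G_j=F_j$. Also $x\notin F_j$, since $\|x\|=\sqrt k$. The list is not complete, so $N_\Sigma(\delta)>e^{c_\rho D}/4$. ∎

*Proof of the lower bounds in Theorems 3.1(1) and 3.2.* Here $\gamma>3+2\sqrt2$. Let $\ell=\lceil(1+\sqrt2)k\rceil$ and $\beta=\ell/k\in[2,3]$. The ratio $(\beta^2+\beta)/(\beta-1)$ is at most $6$ and tends to $3+2\sqrt2$ as $k\to\infty$. Hence there are $\gamma_0<\gamma$, $\tau\in(0,1)$ and $k_0$, depending only on $\delta$, such that for $k\ge k_0$

$$\frac{a^{-2}+\beta}{\beta-1}\le\gamma_0,\qquad\text{where }a:=\frac{1-\tau}{\beta}.\tag{3.3}$$

We can take $k_0=1$ if $\gamma>6$, that is, if $\delta>5/7$.

**Step 1: one point close to all the sublevel sets.** Set $\varepsilon=\tau\rho$, and assume in addition that $8kJ<e^{b_\varepsilon D_0}$, with $b_\varepsilon$ from Fact A.2. Apply a random symmetry to a fixed orthogonal pair in $\mathcal P_k\times\mathcal P_\ell$, and call the result $(x,Q)$.

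The point $\bar x=Q/\beta$ is the average of $\ell$ elements of $\mathcal P_k$, each of law $\mu$. To see this, take the cyclic intervals of length $k$ in the support of $Q$, or in an orthonormal basis of its range. By Fact A.2, each of these elements is within $\varepsilon\sqrt k$ of $A_j$, except with probability $2e^{-b_\varepsilon D_0}$.

Since $2\ell Je^{-b_\varepsilon D_0}<3/4$, there is an outcome where $x$ is dominant and none of these exceptions occurs. By averaging, for every $j$ there is $\bar x_j\in\mathrm{conv}(A_j)$ with $\|\bar x_j-\bar x\|\le\tau\rho\sqrt k$.

**Step 2: the operator.** Let $z=x-(1-\tau)\bar x$. Its nonzero entries, or eigenvalues, are $1$ with multiplicity $k$ and $-a$ with multiplicity $\ell$. For a unit $v\in\Sigma_{2k}$, (3.3) gives

$$\|(I-\Pi_z)v\|^2\ge1-\frac{1+a^2}{1+\beta a^2}\ge\frac1{\gamma_0}.$$

So $M_0=\sqrt{\gamma_0}\,(I-\Pi_z)$ belongs to $\mathcal M(\gamma_0)$.

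**Step 3: failure.** Let $G_j=(1-\tau)\bar x_j+\tau F_j\subset\mathrm{conv}(A_j)$. For $v=(1-\tau)\bar x_j+\tau f$ with $f\in F_j$,

$$\|v-x+z\|=\|(1-\tau)(\bar x_j-\bar x)+\tau f\|\le2\tau\rho\sqrt k.$$

As $\|z\|\ge\sqrt k$, this shows that $x\notin G_j$. It also shows that $\|M_0(v-x)\|\le\rho_j:=2\sqrt{\gamma_0}\,\tau\rho\sqrt k$. By (3.2), $w(M_0G_j)\ge K\sqrt D\rho_j$, so Lemma 2.3 shows that the list is not complete.

Both assumptions on $J$ hold when $J\le e^{cD_0}$, for $c$ small and $D_0$ large in terms of $\delta$. ∎

*Proof of the lower bound in Theorem 3.3.* Let $r=k-s+1$. By (3.1), $\gamma_0:=\Gamma(2k/r)<\gamma$. With $K$ from Lemma 2.3, set

$$\nu=\lceil(\pi K^2+3)k\log n\rceil,\qquad \nu'=2^{k^2+2}\nu .$$

Consider a list with $J\le e^D$ and $J(k\nu')^sn^{k-s}<\binom nk$. Both conditions hold if $J\le c(n/\log n)^s$ and $n$ is large.

**Step 1: the signal.** A *sunflower* is a family of sets whose pairwise intersections all equal one set $Z$, the core. Removing $Z$ from its members gives the petals. Call a $k$-set $T$ *$j$-good* if there is a sunflower of $k$-sets $T,T_1,\dots,T_{\nu'}$ with $|Z|<s$ and $R_j(1_{T_i})\le R_j(1_T)$ for all $i$.

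Let $\mathcal B_j$ be the family of $k$-sets that are not $j$-good. It contains no sunflower with $\nu'+1$ members and $|Z|<s$, because the member maximizing $R_j$ would be $j$-good.

Given $Z$ with $|Z|<s$, choose a maximal collection of members of $\mathcal B_j$ that contain $Z$ and are disjoint outside $Z$. Its petals cover at most $k\nu'$ points, and each member of $\mathcal B_j$ containing $Z$ contains one of these points. Iterating $s$ times from $Z=\emptyset$ gives $|\mathcal B_j|\le(k\nu')^sn^{k-s}$. Hence some $T$ is $j$-good for every $j$, with cores $Z_j$.

**Step 2: the operator.** Draw the labels of Lemma 3.2 independently and uniformly among the subsets of $T$ of size at least $r$. The set $T\setminus Z_j$ is one of them. Each petal $T_i\setminus Z_j$ receives this label at all its points with probability at least $2^{-k^2}$, independently of the other petals.

By Chernoff's bound, at least $2\nu$ petals do so, except with probability $e^{-\nu/2}<1/J$. Fix labels for which this holds for every $j$.

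**Step 3: failure.** For a given $j$, renumber the corresponding sets as $T_1,\dots,T_{2\nu}$. The vectors

$$M_0(1_{T_i}-1_T)=\sqrt{tq}\;1_{T_i\setminus Z_j}$$

are orthogonal and have a common norm $\sigma>0$. Let $G_j=\frac1\nu\sum_{i=1}^\nu[1_{T_{2i-1}},1_{T_{2i}}]$, an average of segments. Then $\|M_0(v-1_T)\|\le\sigma/\sqrt\nu$ on $G_j$, and

$$w(M_0G_j)=\sigma\,\mathbb E\max(g_1,g_2)=\sigma/\sqrt\pi.$$

Since $\nu\ge\pi K^2D$, Lemma 2.3 applies. Finally $1_T\notin G_j$ and $R_j\le R_j(1_T)$ on $G_j$, so the list is not complete. ∎

## 4. When short lists help: the example of sparsity in levels

Let $\Sigma=\Sigma_{k_1}\times\dots\times\Sigma_{k_L}$ be a product of sparse models, and define

$$\|v\|_\omega=\sum_{l=1}^L\omega_l\|v_l\|_1/\sqrt{k_l}.$$

For two levels and large sparsities, the best single choice of $\omega$ tolerates a RIP constant close to $1/\sqrt3$ [1, Section 4]. This loss comes only from fixing the weights in advance.

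**Theorem 4.1 (Dimension-free lists for sparsity in levels.)** *If $0<\delta<1/\sqrt2$, the norms $\|\cdot\|_\omega$ with integer weights $1\le\omega_l\le C(\delta)L^2$ form a $\delta$-complete list. If $1/\sqrt2<\delta<1$, then $N_\Sigma(\delta)$ has no upper bound that is independent of the dimensions and sparsities.*

*Proof.* See Appendix A.4. ∎

## 5. Discussion and future work

The barrier at $1/\sqrt2$ identified in [1] for one convex regularizer holds for exponentially many, even when the best one is chosen with knowledge of $M$ and $x_0$. Above this barrier, lists distinguish two models that have the same optimal constants in [1]. Any fixed gain for low-rank matrices costs $e^{\Theta(D)}$ regularizers. For sparse vectors, every $\delta<\delta^\star$ is reached at a cost that is only logarithmic in $n$.

We have not treated the critical values of $\delta$, and we do not know whether the logarithmic factors are necessary. The exact exponent is also open when $k$ grows polynomially with $n$. Finally, our lower bounds concern lists fixed in advance. They do not apply to methods that build new regularizers from $M$ and $y$.

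## A. Appendices

### A.1 Known results used in the proofs

**Fact A.1 (Gaussian estimates.)** Let $S$ be a bounded set. Let the $m$-row matrix $B$ and the vectors $g,h$ have independent standard Gaussian entries. The constants below are absolute.

- (a) If $f$ is $1$-Lipschitz on $S$, then $w(f(S))\le w(S)$. If $S$ contains $p$ points at mutual distance at least $a$, then $w(S)\ge ca\sqrt{\log p}$.
- (b) The intersection of $\Sigma_{2k}$ with the unit ball has width at most $C\sqrt D$.
- (c) If $S$ consists of unit vectors, then $\mathbb E\sup_{v\in S}|\|Bv\|-\sqrt m|\le C(w(S)+1)$.
- (d) If $S$ is compact, then

$$\mathbb P\Big(\min_{\|\lambda\|=1}\max_{v\in S}\langle\lambda,Bv\rangle<0\Big)\le2\,\mathbb P\Big(\min_{\|\lambda\|=1}\max_{v\in S}\big[\langle g,v\rangle+\|v\|\langle h,\lambda\rangle\big]\le0\Big).$$

For (a)–(c), see [13, Chapters 7, 9 and 10]. Part (d) is Gordon's inequality in the form of [14, Theorem II.1(i)].

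**Fact A.2 (Concentration.)** For each $\varepsilon>0$ there is $b_\varepsilon>0$ such that, for $n\ge4p$, any two Borel sets $A,A'\subset\mathcal P_p$ at distance at least $\varepsilon\sqrt p$ satisfy

$$\min(\mu(A),\mu(A'))\le2e^{-b_\varepsilon D_0(p)}.$$

In the sparse case, this is Azuma's inequality for the Hamming distance to $A$, revealing the $p$ elements one at a time. In the low-rank case, it is concentration on $SO(n)$, since $O\mapsto OPO^T$ is $2$-Lipschitz. See [15].

We deduce that there are $b'_\varepsilon,C'_\varepsilon>0$ such that, for $n\ge C'_\varepsilon p$ and any fixed $Q\in\mathcal P_p$,

$$\mu\{P:\langle P,Q\rangle\ge\varepsilon p\}\le e^{-b'_\varepsilon D(p)}.\tag{A.1}$$

In the sparse case, a union bound gives $2^p(p/n)^{\varepsilon p}$. In the low-rank case, $\mathbb E\langle P,Q\rangle=p^2/n$. So the set $\{\langle P,Q\rangle\le\varepsilon p/2\}$ has measure at least $1/2$. It lies at distance at least $\varepsilon\sqrt p/2$ from the set in (A.1), and Fact A.2 applies.

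### A.2 Proofs for Section 2

*Proof of Lemma 2.2.* Fix an integer $L\ge\max(16,2/\rho^2)$. By choosing $C_\rho$ large, we may assume that $n/k$ and $D$ are large in terms of $L$.

Let $\mathcal X'$ be the set of sums $P_1+\dots+P_L$ with $P_i\in\mathcal P_k$ and $\langle P_i,P_j\rangle\le k/L^2$ for $i\ne j$. Let $\mathcal X\subset\mathcal X'$ be the compact set of such sums with all $P_i\in A$.

Every $X\in\mathcal X'$ satisfies $\|X\|^2\le Lk+k$. Choose $Q_X\in\mathcal P_{Lk}$ whose support, or range, contains that of $X$. Then $\langle X,Q_X\rangle=Lk$, so $\|X-Q_X\|^2\le k$.

Now let $X$ be a sum of $L$ independent samples of $\mu$. Put $b=b'_{1/L^2}$ and take $c_\rho\le b/4$. By (A.1),

$$\mathbb P(X\in\mathcal X)\ge\mu(A)^L-L^2e^{-bD}\mu(A)^{L-2}\ge\tfrac12e^{-c_\rho LD}.\tag{A.2}$$

Fix $Y\in\mathcal X$, and let $\mathsf g$ be an independent random symmetry. If $X\in\mathcal X'$ and $\|\mathsf gX-Y\|\le\frac12\sqrt{Lk}$, then

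$$\|\mathsf gQ_X-Q_Y\|\le\tfrac12\sqrt{Lk}+2\sqrt k\le\sqrt{Lk},$$

so that $\langle\mathsf gQ_X,Q_Y\rangle\ge Lk/2$. We apply (A.1) conditionally on $X$, noting that $D(Lk)\ge LD/2$ for $n/k\ge L^2$. The set $\mathcal X'$ and the law of $X$ are both invariant, so

$$\mathbb P\big(X\in\mathcal X',\ \|X-Y\|\le\tfrac12\sqrt{Lk}\big)\le e^{-c_1LD},\tag{A.3}$$

where $c_1=b'_{1/2}/2$ is absolute.

Take also $c_\rho\le c_1/4$. By (A.2) and (A.3), a maximal $\frac12\sqrt{Lk}$-separated subset of $\mathcal X$ has at least $e^{c_1LD/2}$ points. Fact A.1(a) gives $w(\mathcal X)\ge c_0L\sqrt{kD}$ with $c_0$ absolute. The set $F=\mathrm{conv}(\mathcal X)/L$ has the required width, and its radius is at most $\sqrt{2k/L}\le\rho\sqrt k$. ∎

*Proof of Lemma 2.3.* An element of $\Sigma_{4k}$ is a sum of two orthogonal elements of $\Sigma_{2k}$. So $M_0$ is $\sqrt{2\gamma_0}$-Lipschitz on $\Sigma_{2k}$. The set $S$ of unit vectors of $M_0\Sigma_{2k}$ lies in the image of $\{v\in\Sigma_{2k}:\|v\|\le1\}$. By Fact A.1(a,b), $w(S)\le C\sqrt{\gamma_0D}$.

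Choose $\eta\in(0,1)$ with $\gamma_0(1+\eta)^2\le\gamma(1-\eta)^2$. Let $B$ be Gaussian with $m=\lceil C_1D\rceil$ rows. For $C_1=C_1(\gamma_0,\gamma)$ large, Fact A.1(c) and Markov's inequality show that, with probability at least $1/2$,

$$M:=\frac{BM_0}{(1-\eta)\sqrt m}\in\mathcal M(\gamma).$$

Let $Y_j=M_0(G_j-x)$. If $Mx\notin MG_j$, a hyperplane strictly separates $0$ from $BY_j$. By Fact A.1(d),

$$\mathbb P(Mx\notin MG_j)\le2\,\mathbb P\Big(\rho_j^{-1}\max_{v\in Y_j}\langle g,v\rangle-\|h\|\le0\Big)\le2e^{-(K\sqrt D-\sqrt m)^2/4}.$$

The last step is Gaussian concentration for a $\sqrt2$-Lipschitz function whose mean is at least $K\sqrt D-\sqrt m>0$. For $K$ large, the bound is at most $e^{-D}/4$. A union bound over $j$ concludes the proof. ∎

### A.3 Proofs for Section 3

*Proof of Lemma 3.1.* Let $h=z_U$ and $u=-z_{U^c}$, so that $Mh=Mu$. If $u=0$, then $h=0$ and there is nothing to prove.

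Otherwise, let $\xi$ equal $\|u\|_1\,\mathrm{sign}(u_i)e_i$ with probability $|u_i|/\|u\|_1$, and put $\sigma^2=\mathbb E\|M\xi-Mu\|^2$. The average $V_p$ of $p$ independent copies of $\xi$ is $p$-sparse, vanishes on $U$ and has mean $u$. Moreover,

$$\|u\|_1^2/p\le\mathbb E\|V_p\|^2\le\|u\|_1^2/p+\|u\|^2 .$$

Apply the upper RIP inequality to $V_{2k}$, take expectations and multiply by $t$:

$$t\|Mh\|^2+\sigma^2/r\le\gamma\|u\|_1^2/r+\gamma t\|u\|^2 .$$

Apply the lower RIP inequality to $ah-V_{2k-r}$, take expectations and multiply by $t-1$:

$$(t-1)(a-1)^2\|Mh\|^2+\sigma^2/r\ge(t-1)a^2\|h\|^2+\|u\|_1^2/r .$$

For $a=1+\sqrt{t/(t-1)}$, the two left-hand sides coincide and $(t-1)a^2=\Gamma(t)-1$. ∎

*Proof of Proposition 3.1.* We prove the first two claims together, allowing $s=0$. Let $r=k-s$ and $t=2k/r$, and set

$$\kappa=\sqrt{\frac{\gamma-1}{\Gamma(t)-1}}<1,\qquad b=\Big\lceil\frac{16}{(1-\kappa)^2}\Big\rceil .$$

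For $s=0$, these numbers depend only on $\delta$.

**Step 1: the list.** Say that $W$ *separates* a disjoint pair $(T,V)$ if $T\subset W$ and $V\cap W=\emptyset$. Consider the pairs with $|T|=k$ and $|V|\le bk$. There are at most $(n+1)^{(b+1)k}$ of them. A random set containing each index independently with probability $1/(b+1)$ separates a given pair with probability at least $(e(b+1))^{-k}$. By a union bound, some family $\mathcal W$ of at most $e^{C(b)k}\log n$ sets separates every pair.

Let $\mathcal N$ be a finite net of $[-3\sqrt k,3\sqrt k]^s$ with Euclidean precision less than $(1-\kappa)/(2\sqrt\gamma)$. The list consists of the functions

$$R(v)=\langle a,v_S\rangle+\|v_{W\setminus S}\|_1+4\sqrt k\,\|v_{W^c}\|_1,$$

for $W\in\mathcal W$, $S\subset W$ with $|S|=s$, and $a\in\mathcal N$. It has the announced length. For $s=0$, its members are weighted $\ell^1$-norms.

**Step 2: a certificate.** Let $M\in\mathcal M(\gamma)$ and $x\in\Sigma_k$. Choose a $k$-set $T\supset\mathrm{supp}(x)$ and split it as $T=U\cup S$, with $|U|=r$ and $|S|=s$. Since $\gamma\le2(\Gamma(t)-1)$, Lemma 3.1 gives

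$$\|z_U\|_1\le\kappa\|z_{U^c}\|_1+2\sqrt k\,\|z_{U^c}\|\qquad\text{for }z\in\ker M.$$

So $z_{U^c}\mapsto-\langle\mathrm{sign}(x_U),z_U\rangle$ is a well-defined linear form on $\{z_{U^c}:z\in\ker M\}$, dominated by the norm on the right. Extending it by the Hahn–Banach theorem gives $\eta\in(\ker M)^\perp$ with

$$\eta_U=\mathrm{sign}(x_U),\qquad\eta_{U^c}=\eta'+\eta'',\qquad\|\eta'\|_\infty\le\kappa,\qquad\|\eta''\|\le2\sqrt k .$$

Thus $\|\eta\|_\infty\le3\sqrt k$, and the set $V=\{i\notin T:|\eta_i|>(1+\kappa)/2\}$ has at most $bk$ elements.

Choose $a\in\mathcal N$ closest to $\eta_S$. Let $d\in\mathbb R^T$ equal $a-\eta_S$ on $S$ and $0$ on $U$, and let $M_T$ be the restriction of $M$ to the columns in $T$. The vector $M^\top M_T(M_T^\top M_T)^{-1}d$ lies in $(\ker M)^\perp$ and equals $d$ on $T$. Its entries are bounded by $\sqrt\gamma\|d\|<(1-\kappa)/2$. After adding it to $\eta$, we have

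$$\eta_U=\mathrm{sign}(x_U),\qquad\eta_S=a,\qquad|\eta_i|<1\ \text{ off }T\cup V,\qquad|\eta_i|<4\sqrt k\ \text{ on }V.$$

**Step 3: recovery.** Take $W\in\mathcal W$ separating $(T,V)$, and let $\omega_i$ be the weight of $i\notin T$ in the corresponding $R$. Then $\omega_i>|\eta_i|$. For $z\in\ker M$, we have $\langle\eta,z\rangle=0$, so

$$R(x+z)-R(x)\ge\sum_{i\notin T}(\omega_i-|\eta_i|)|z_i| .$$

This is positive unless $z$ is supported in $T$, in which case $z=0$. Hence $R$ recovers $x$.

For the last claim, every $z\in\ker M$ satisfies $\|z_T\|_1\le\sqrt k\|Mz_{T^c}\|\le\sqrt{k\gamma}\|z_{T^c}\|_1$. So the norm $\|v_T\|_1+2\sqrt{k\gamma}\|v_{T^c}\|_1$ recovers all signals supported in $T$. ∎

*Proof of Proposition 3.2.* Let $\varepsilon=1/(16\sqrt\gamma)$. By the volume argument, the $n\times k$ isometries have an $\varepsilon^2/2$-net in operator norm with at most $(1+4/\varepsilon^2)^{kn}\le(1280\gamma)^{kn}$ points. It yields an $\varepsilon^2$-net of $\mathcal P_k$. For each $\hat P$ in this net, put $W=\varepsilon\hat P+I-\hat P$ and $R(X)=\|WXW\|_*$.

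Let $X\in\Sigma_k$ have its range in a $k$-dimensional space $E$. Choose $\hat P$ within $\varepsilon^2$ of the projector onto $E$. For unit vectors $e\in E$ and $f\in E^\perp$,

$$\|We\|\ge\varepsilon,\qquad\|W^2e\|\le2\varepsilon^2,\qquad\|W^{-1}f\|\ge1,\qquad\|W^{-2}f\|\le2 .$$

Let $Q$ be the projector onto $WE$, so that $Q'=I-Q$ projects onto $W^{-1}E^\perp$. These inequalities give $\|WQ\|_{op}\le2\varepsilon$ and $\|W^{-1}Q'\|_{op}\le2$.

Suppose that $R(X+Z)\le R(X)$ with $Z\ne0$, and put $\tilde Z=WZW$. Deleting off-diagonal blocks does not increase the nuclear norm, so $\|Q'\tilde ZQ'\|_*\le\|Q\tilde ZQ\|_*$. This inequality is homogeneous, so we may now assume $\|Z\|=1$. Its right-hand side is then at most $4\varepsilon^2\sqrt k$.

The matrix $Z_1=W^{-1}Q'\tilde ZQ'W^{-1}$ therefore satisfies $\|Z_1\|_*\le16\varepsilon^2\sqrt k$, and $Z-Z_1$ has rank at most $2k$.

Let $Z'$ be obtained from $Z$ by setting its $2k$ eigenvalues of largest modulus to zero. By the Eckart–Young–Mirsky theorem, $\|Z'\|_*\le16\varepsilon^2\sqrt k$. Since $\|Z'\|_{op}\le1/\sqrt{2k}$, we get $\|Z'\|\le4\varepsilon$. Splitting $Z'$ into blocks of $2k$ eigenvalues, in order of decreasing modulus, gives

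$$\|MZ'\|\le\sqrt\gamma\,\big(\|Z'\|+\|Z'\|_*/\sqrt{2k}\big)\le5\varepsilon\sqrt\gamma$$

for any $M\in\mathcal M(\gamma)$. Hence $\|MZ\|\ge1-4\varepsilon-5\varepsilon\sqrt\gamma>0$, and $R$ recovers $X$. ∎

*Proof of Lemma 3.2.* Let $v\in\Sigma_{2k}$. Write $a=v_T$, $b=v_{T^c}$ and $p=\sum_{i\notin T}v_i1_{U_i}/|U_i|$, so that

$$\|M_0v\|^2=q\|a+p\|^2+tq\|b\|^2.$$

Let $I=\mathrm{supp}(a)$ and $\alpha=\min(|I|/r,1)$. The vector $b$ has at most $(t-\alpha)r$ nonzero entries, so $\|b\|_1^2\le(t-\alpha)r\|b\|^2$. Each vector $1_{U_i}/|U_i|$ has squared norm at most $1/r$, and its restriction to $I$ has squared norm at most $\alpha/r$. Therefore

$$\|p\|^2\le(t-\alpha)\|b\|^2,\qquad\|p_I\|^2\le\alpha(t-\alpha)\|b\|^2\le(t-1)\|b\|^2 .$$

For the upper bound,

$$\|a+p\|^2\le(1+t)\|a\|^2+\|p_I\|^2/t+\|p\|^2\le2t\|a\|^2+t\|b\|^2 .$$

This gives $\|M_0v\|^2\le2tq\|v\|^2=\Gamma(t)\|v\|^2$.

For the lower bound, the identity $\frac{q}{q-1}(t-1)=tq-1$ gives

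$$\|a\|^2\le q\|a+p_I\|^2+\frac q{q-1}\|p_I\|^2\le q\|a+p\|^2+(tq-1)\|b\|^2 .$$

This is $\|v\|^2\le\|M_0v\|^2$. ∎

### A.4 Proofs for Section 4

*Proof of Theorem 4.1.* Let $\delta_\Sigma(M)\le\delta<1/\sqrt2$, and set

$$\lambda=\sqrt{\delta^{-2}-1}-1>0,\qquad c=\frac{\lambda}{L(\lambda+2)} .$$

We write $\|\cdot\|_{\mathbf 1}$ for $\|\cdot\|_\omega$ with all weights equal to one.

**Step 1: each kernel vector has a favourable level.** Let $z\in\ker M\setminus\{0\}$, and let $h$ keep the $k_l$ entries of largest modulus in each $z_l$. Put

$$a_l=\|h_l\|,\qquad b_l=\|z_l-h_l\|_1/\sqrt{k_l}.$$

By [2, Lemma 1.1], a vector $v$ with $\|v\|_\infty\le\alpha$ and $\|v\|_1\le k\alpha$ is a convex combination of $k$-sparse vectors supported in $\mathrm{supp}(v)$, with entries bounded by $\alpha$. Apply this in each level, with $\alpha=\max(a_l,b_l)/\sqrt{k_l}$. We obtain a random $V\in\Sigma$ with mean $z-h$, with support disjoint from that of $h$, and with $\|V\|^2\le\sum_l\max(a_l,b_l)^2$.

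Since $\mathbb EMV=-Mh$, the quantity $\mathbb E\|M((1+u)h+V)\|^2$ is even in $u$. The RIP at $u=\pm1/\delta$ gives

$$(1-\delta)\big((1+\tfrac1\delta)^2\|h\|^2+\mathbb E\|V\|^2\big)\le(1+\delta)\big((1-\tfrac1\delta)^2\|h\|^2+\mathbb E\|V\|^2\big).$$

This simplifies to $\mathbb E\|V\|^2\ge(1+\lambda)^2\|a\|^2$, whence $\|(b-a)_+\|\ge\lambda\|a\|>0$. With $d=\max_l(b_l-a_l)$, we obtain

$$\|z\|_{\mathbf 1}\le\sum_l(a_l+b_l)\le2\sqrt L\|a\|+Ld\le d/c.\tag{A.4}$$

**Step 2: choice of the weights.** Fix $x\in\Sigma$, with supports $T_l$, and define

$$f_l(z)=\frac{\langle\mathrm{sign}(x_l),z_l\rangle}{\sqrt{k_l}},\qquad g_l(z)=\frac{\|(z_l)_{T_l^c}\|_1}{\sqrt{k_l}} .$$

Then $|f_l|\le a_l$, $g_l\ge b_l$ and $\sum_l(|f_l|+g_l)\le\|z\|_{\mathbf 1}$. By (A.4), the convex functions $f_l+g_l+c\sum_if_i$ are never all negative on $\ker M$. By the theorem of the alternative [16, Theorem 21.1], some convex combination of them, with coefficients $\pi_l$, is nonnegative on $\ker M$. With $\omega_l^*=\pi_l+c\in(0,2]$, this gives

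$$\sum_l\omega_l^*(f_l+g_l)\ge c\sum_lg_l\ge c^2\|z\|_{\mathbf 1}.$$

Round each $\omega_l^*$ up to a multiple $\omega_l$ of $c^2$. Each weight changes by less than $c^2$, so for every $z\in\ker M\setminus\{0\}$,

$$\|x+z\|_\omega-\|x\|_\omega\ge\sum_l\omega_l(f_l+g_l)>0.$$

Dividing by $c^2$ gives integer weights between $1$ and $\lceil2/c^2\rceil\le C(\delta)L^2$.

**Step 3: the lower bound.** An operator on the first level extends by the identity on the other levels, without increasing its RIP constant. So a $\delta$-complete list for $\Sigma$ restricts to one for $\Sigma_{k_1}$. Since $N_\Sigma$ is nondecreasing in $\delta$, Theorem 3.1 proves the second claim. ∎
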